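\documentclass{elsart}
\usepackage{amsmath,amssymb}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\W{\mathbf W}\def\A{\mathbf A}\def\BB{\mathbf B}
\def\F{\mathcal F}\def\SS{\mathcal S}\def\eps{\varepsilon}
\def\ii{\mathrm i}\def\tr{\mathrm{tr}\,}
\def\Re{\mathrm{Re}\,}\def\Im{\mathrm{Im}\,}

\begin{document}
\begin{frontmatter}
\title{A two-parameter law of the iterated logarithm for the largest
singular value of a rectangular noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest singular value $s_1$ of the $m\times n$ corners of an infinite
array of i.i.d.\ real random variables, with mean 0, variance 1 and all
moments finite, is investigated as both sizes grow. Let $N$ be the smaller
and $M$ the larger size. Under the condition $\log M\le N^C$ it is proved
that the Tracy--Widom normalization of $s_1^2$ has the almost sure upper
envelope $(\log N+\frac32\log\log M)^{2/3}$, with constant exactly 1.
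Along every infinite set of sizes obeying this condition, the limit points
on the scale $(\log N)^{2/3}$ are determined by a covering number of the
set. If $M\le N^C$, the entries need not be identically distributed, and the
same limit points belong to the first non-protruding singular value of a noisy
blown up matrix with fixed pattern and balanced blocks. This gives the exact
threshold for the almost sure recognition of the rank of the pattern by
counting singular values.
\end{abstract}
\end{frontmatter}

\section{Introduction}

When the block structure of a data table is sought by singular value
decomposition, one has to decide which singular values belong to the
structure. Bolla, Friedl and Kr\'amli~\cite{BFK} studied $m\times n$ matrices
$\A=\BB+\W$, where $\BB$ is blown up from a pattern of rank $r$ and $\W$ has
independent, centered, uniformly bounded entries. They showed that $r$
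singular values are of order $\sqrt{mn}$ and the others are $O(\sqrt{m+n})$.
Their statement is almost sure in two indices: with probability 1 it holds
for all large $m$ and $n$ at once. This is the natural notion for a
microarray that is examined again and again while genes and conditions are
added to it. The aim here is to find exactly how large the noise becomes in
this sense.

\begin{defn}
A {\em noise array} consists of independent real random variables $w_{ij}$
$(i,j\ge1)$ with $\EE w_{ij}=0$, $\EE w_{ij}^2=1$ and
$\sup_{i,j}\EE|w_{ij}|^p<\infty$ for every $p$. Its upper left $m\times n$
corner is $\W_{m\times n}$. Put $N=\min\{m,n\}$, $M=\max\{m,n\}$, and
$$
\mu_{m,n}=(\sqrt m+\sqrt n)^2,\quad
\sigma_{m,n}=\frac{\mu_{m,n}^{2/3}}{(mn)^{1/6}},\quad
X_{m,n}=\frac{s_1^2(\W_{m\times n})-\mu_{m,n}}{\sigma_{m,n}} .
$$
\end{defn}

Note that $\sigma_{m,n}\asymp M^{1/2}N^{-1/6}$.

\begin{defn}
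An infinite set $\SS$ of pairs $(m,n)$ satisfies
\begin{description}
\item[GC2] if $M\le N^C$ for some $C$ and all but finitely many of its pairs;
\item[GC0] if $\log M\le N^C$ for some $C$ and all but finitely many of its pairs.
\end{description}
It is {\em admissible} if GC2 holds, or if GC0 holds and the $w_{ij}$ are
identically distributed.
\end{defn}

GC2 is the second growth condition of~\cite{BFK}, while GC0 also allows
exponentially tall tables.

For i.i.d.\ entries and proportional sizes, $s_1^2/\mu_{m,n}\to1$ almost
surely~\cite{YBK}. The Tracy--Widom limit of $X_{m,n}$ was found by
Johnstone~\cite{J} in the Gaussian case. Paquette and Zeitouni~\cite{PZ}
discovered that the normalized largest eigenvalue of nested $n\times n$ GUE
matrices has almost sure excursions of order $(\log n)^{2/3}$. Their law of
fractional logarithm was completed in~\cite{BBBK2} and extended to general
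Wigner matrices by Bao, Cipolloni, Erd\H os, Henheik and
Kolupaiev~\cite{BCEHK}. These are the closest earlier results, and they concern
Hermitian matrices with a single index. A two-parameter limit in distribution
at the spectral edge was obtained by Sodin~\cite{S}.

We prove that for i.i.d.\ entries, on the region $\log M\le N^C$,
$$
\limsup_{N\to\infty}\frac{X_{m,n}}{(\log N+\frac32\log\log M)^{2/3}}=1
\qquad\text{almost surely},
$$
and we find all limit points of $X_{m,n}/(\log N)^{2/3}$ along an arbitrary
admissible set. The exact order of the negative excursions is not determined,
and noises with unequal variances are not treated.

The main step is the estimate $N^{o(1)}\exp(-\frac23x^{3/2})$ for the
probability of $X_{m,n}\ge x$, under GC2 and for $x^{3/2}=O(\log N)$. With
high probability it stays valid conditionally on all but a fraction
$N^{-1/3+\delta}$ of the rows. Unconditional tail bounds are known with
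unspecified constants in the exponent~\cite{FS,LR}, and with sharp constants
for $\beta$-ensembles~\cite{BBBK1} and Wigner matrices~\cite{EX}. Our estimate
uses no Gaussian formula or comparison. The rows are added one by one, and a
large singular value is trapped between two random walks with nearly the same
drift. The upper walk is a variant of the barrier of Batson, Spielman and
Srivastava~\cite{BSS}, which was applied to covariance matrices in~\cite{CT}.
The drift is computed by the method of characteristics, cf.~\cite{AH,SW}. A
martingale argument for nearby corners appears in~\cite{BCEHK}.

An event holds {\em with overwhelming probability} (w.o.p.) if, for every $D$,
it fails with probability at most $N^{-D}$ for large $N$. We write $U\prec V$
if $|U|\le N^\delta V$ w.o.p.\ for every $\delta>0$. These statements are
uniform in the sizes and indices, so polynomially many of them can be
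combined. We rely on the following result of Bloemendal, Erd\H os, Knowles,
Yau and Yin \cite[Theorems 2.4, 2.8, 2.10]{BEKYY}, written in our normalization.

\begin{lem}\label{local}
Assume GC2, and write $\W=\W_{m\times n}$, $\mu=\mu_{m,n}$,
$\sigma=\sigma_{m,n}$. Let $u_i,v_i$ be the unit left and right singular
vectors of $\W$. For $i\le 2N/3$ and deterministic unit vectors $e,e'$,
$$
|s_i^2(\W)-\gamma_i|\prec\sigma i^{-1/3},\qquad
\langle u_i,e\rangle^2\prec 1/m,\qquad \langle v_i,e'\rangle^2\prec 1/n,
$$
where the Marchenko--Pastur quantiles $\gamma_i$ satisfy
$\mu-\gamma_i\asymp\sigma i^{2/3}$. Simultaneously for all $z$ with
$|z-\mu|\le\sqrt{mn}$ and $\Im z\ge\sigma/2$,
$$
\left|\tr(z-\W^T\W)^{-1}
-\frac{z+n-m-\sqrt{z-\mu}\sqrt{z-\mu+4\sqrt{mn}}}{2z}\right|\prec\frac1{\Im z}.
$$
\end{lem}

We also use Freedman's inequality~\cite{F}: if real martingale differences are
bounded by $b$ and their conditional variances sum to at most $v$, then their
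sum exceeds $t$ in absolute value with probability at most
$2\exp(-t^2/(2v+bt))$.

In Section~\ref{step} the effect of one new row is computed.
Section~\ref{dev} contains the conditional tail estimate, and
Section~\ref{as} the almost sure laws. In Section~\ref{rank} these are applied
to noisy blown up matrices.

\section{Adding a row to the noise}\label{step}

In this section and the next one GC2 is assumed, and either of $m,n$ may be the
larger. Fix $0<\eps\le10^{-3}$ and put
$$
T=N^\eps,\quad \sigma=\sigma_{m,n},\quad
\kappa_k=\frac{\mu_{k+1,n}-\mu_{k,n}}{\sigma},\quad \kappa=\kappa_m,\quad
L=\lceil T\kappa^{-2}\rceil .
$$
The number $k$ of rows ranges over $m-2L\le k\le m$. One row will correspond
to time $\kappa^2$. From
$\kappa_k=\sigma^{-1}\int_k^{k+1}(1+\sqrt{n/t})\,dt$ and
$\sigma^3\sqrt{mn}=\mu_{m,n}^2$ we get $\kappa^2\asymp N^{1/3}/m\le N^{-2/3}$ and
\begin{equation}\label{kappa}
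\kappa_k=\kappa\,(1+O(TN^{-1/3})),\qquad
\kappa_{k+1}^{-1}-\kappa_k^{-1}=\tfrac12\kappa^2(1+O(TN^{-1/3})).
\end{equation}
Let $\F_k$ be generated by the first $k$ rows of the array, and let $\EE_k$
be the conditional expectation given $\F_k$. Write the eigenvalues of
$\W_{k\times n}^T\W_{k\times n}$ as $\mu_{k,n}+\sigma x_i(k)$, where
$x_1\ge\dots\ge x_n$, with orthonormal eigenvectors $v_i$. Thus
$x_1(m)=X_{m,n}$. Define
$$
S_k(\zeta)=\sum_{i=1}^n\frac1{\zeta-x_i(k)}-\sigma+\frac1{\kappa_k}.
$$
The index $k$ is dropped when it is clear. We shall often use the identity
$\sum_i|\zeta-x_i|^{-2}=-\Im S(\zeta)/\Im\zeta$.

\begin{prop}\label{apriori}
We have $|x_1|\prec1$, $\max_{i\le N/2}\|v_i\|_\infty^2\prec1/n$, and
\begin{equation}\label{sums}
\sum_i\frac1{(1+|x_i|)^2}\prec1,\quad
\sum_{i\le N/2}\frac1{1+|x_i|}\prec N^{1/3},\quad
\sum_{i>N/2}\frac1{x_i^2}\prec N^{-1/3}.
\end{equation}
Further, simultaneously in $\zeta$,
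\begin{align}
|S(\zeta)+\sqrt\zeta|&\prec|\Im\zeta|^{-1}
 &&(|\Im\zeta|\ge1,\ |\zeta|\le T^3),\label{in}\\
|S(\zeta)+\sqrt\zeta|&\prec T^{-2}
 &&(|\zeta-T^2/4|\le T^2/16).\label{out}
\end{align}
\end{prop}

\begin{pf}
The assertions about $i\le N/2$ follow from Lemma~\ref{local}. Among the other
eigenvalues at most $N$ are non-zero, and these have $|x_i|\gtrsim N^{2/3}$
w.o.p. The zero eigenvalues have $x_i^2\asymp MN^{1/3}$. This gives~(\ref{sums}).

Apply the last formula of Lemma~\ref{local} with $k$ rows, at
$z=\mu_{k,n}+\sigma\zeta$. Its deterministic term, multiplied by $\sigma$, is
$$
\frac{\sigma\sqrt n}{\sqrt k+\sqrt n}-\sqrt\zeta+O(T^3N^{-1/3}).
$$
The first summand is $\sigma-\kappa_k^{-1}+O(\kappa^2)$, so~(\ref{in}) follows.

Let $R=T^2/8$. The function $F=S+\sqrt\zeta$ is w.o.p.\ analytic on the disc
$|\zeta-2R|\le R$, and $F'\prec1$ there by~(\ref{sums}). Together
with~(\ref{in}) this gives $|F|\,|\Im\zeta|\prec1$ on the whole boundary
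circle. On that circle $|R^2-(\zeta-2R)^2|=2R|\Im\zeta|$. The maximum
principle for $(R^2-(\zeta-2R)^2)F$ yields~(\ref{out}).
\qed
\end{pf}

Let $\Omega_k\in\F_k$ be the event that all these bounds hold with the factor
$T^{1/10}$ in place of $\prec$. It holds w.o.p. A {\em step of rate $v$} is an
$\F_{k+1}$-measurable variable $d$ that vanishes outside $\Omega_k$ and satisfies
$$
\EE_kd=0,\qquad |d|\le N^{-1/4},\qquad
\EE_k|d|^2=\kappa^2(v+O(N^{-1/4}))\ \text{ on }\Omega_k .
$$

\begin{prop}\label{ito}
Let $\zeta$ and $c$ be $\F_k$-measurable, with $|\zeta|\le T^2$,
$\min_i|\zeta-x_i|\ge1$ and $|c|\le T$. There is a step $d$ of rate
$2\sum_i|\zeta-x_i|^{-4}$ such that w.o.p.
$$
S_{k+1}(\zeta+\kappa^2c)-S_k(\zeta)
=d+\kappa^2\Big(\frac12+\frac{S''}2+(c-S)S'+O(N^{-1/4})\Big),
$$
the right-hand side being taken at $\zeta$. If $\zeta>x_1$ is real, then $d$ is
real and $x_1(k+1)+\kappa_k<\zeta$ w.o.p.
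\end{prop}

When the hypotheses hold only on an $\F_k$-measurable event, we use the
proposition on that event and put $d=0$ elsewhere.

\begin{pf}
We work on $\Omega_k$. Let $w$ be the new row, $\xi_i=\langle w,v_i\rangle^2$,
$Z(\zeta)=\sum_i(\xi_i-1)/(\zeta-x_i)$, and $\hat S=S+Z$. The determinant
formula for a rank one perturbation gives
\begin{equation}\label{det}
\prod_i\frac{\zeta-\kappa_k-x_i(k+1)}{\zeta-x_i(k)}
=\frac{1-\kappa_k\hat S(\zeta)}{\sigma\kappa_k}.
\end{equation}
For symmetric matrices $Q,Q'$ we have the standard bound
$\|w^TQw-\tr Q\|_{L^p}\le C_p\|Q\|_F$, and the covariance of the two quadratic
forms is $2\,\tr QQ'+\sum_j(\EE w_j^4-3)Q_{jj}Q'_{jj}$. Let
$Q=\sum_iq_iv_iv_i^T$ with $q_i=O(T^2/(1+|x_i|))$. By
Proposition~\ref{apriori}, the part $i\le N/2$ of $Q$ has diagonal entries
$O(T^{2.2}N^{1/3}/n)$, and the rest has squared Frobenius norm
$O(T^{4.1}N^{-1/3})$. So for two such sequences
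\begin{equation}\label{cov}
\EE_k\Big[\sum_iq_i(\xi_i-1)\sum_iq_i'(\xi_i-1)\Big]
=2\sum_iq_iq_i'+O(T^5N^{-1/3}).
\end{equation}

For $|\zeta'-\zeta|\le1/2$ we have $|\zeta'-x_i|^{-1}=O(T^2/(1+|x_i|))$.
Comparison with $S(\ii)$ gives $|S(\zeta')|\le T^5$, and the conditional $L^p$
norms of $Z(\zeta')$ are $O_p(T^{2.1})$. By Cauchy's formula, $S$, $\hat S$ and
their first three derivatives are w.o.p.\ $O(T^5)$ within distance $1/4$ of
$\zeta$. In particular $\kappa_k|\hat S|<1/2$ there. As $1-\kappa_k\hat S$ is
non-decreasing on $(x_1,\infty)$, the last assertion follows from~(\ref{det}).

Take the logarithmic derivative of~(\ref{det}) at
$\zeta'=\zeta+\kappa_k+\kappa^2c$:
$$
S_{k+1}(\zeta+\kappa^2c)=S(\zeta')
-\frac{\kappa_k\hat S'(\zeta')}{1-\kappa_k\hat S(\zeta')}
+\kappa_{k+1}^{-1}-\kappa_k^{-1}.
$$
Put $V=\hat S''+\hat S\hat S'$. By Taylor's formula and~(\ref{kappa}), the
right-hand side equals
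$$
S-\kappa_kZ'+\kappa^2\big(\tfrac12+\tfrac12S''+cS'-V\big)
+O(\kappa^2T^{15}N^{-1/3}).
$$
By~(\ref{cov}), $\EE_kZZ'=-S''+O(N^{-1/4})$, and hence
$\EE_kV=SS'+O(N^{-1/4})$. The variable $-\kappa_kZ'-\kappa^2(V-\EE_kV)$ is
centered, has the required variance by~(\ref{cov}), and has conditional $L^p$
norms $O_p(\kappa T^3)$. Truncate it at $N^{-1/4}/2$ and center it again to
obtain $d$. For every $D$, this changes it by $O(N^{-D})$, both w.o.p.\ and in
conditional $L^2$ norm.
\qed
\end{pf}

\begin{prop}\label{top}
There is a real step $d_k$ of rate $2$ such that w.o.p.
$$
x_1(k+1)-x_1(k)\ge d_k+\kappa^2\big(S_k(x_1(k)+1)-2\big).
$$
\end{prop}

\begin{pf}
Use the previous proof with $\zeta=x_1+1$. Put $h=x_1(k+1)+\kappa_k-x_1$ and
$R=\hat S(x_1+1)-\xi_1$. Then $h\ge\xi_1/\sigma\ge0$ by the Rayleigh principle,
and w.o.p.\ $h<1$ and $\kappa_k|R|<1$. If $h>0$, then~(\ref{det}) gives
$$
1=\kappa_k\hat S(x_1+h)\ge\kappa_k\xi_1/h+\kappa_kR,
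$$
so $h\ge\kappa_k\xi_1(1+\kappa_kR)$. This also holds if $h=0$, since then
$\xi_1=0$. Therefore
$$
x_1(k+1)-x_1(k)\ge\kappa_k(\xi_1-1)+\kappa_k^2\xi_1R .
$$
By~(\ref{cov}), the conditional variance of $\xi_1$ is $2+O(N^{-1/4})$, and
$\EE_k\xi_1R=S(x_1+1)-1+O(N^{-1/4})$. Center and truncate the right-hand side
as before.
\qed
\end{pf}

\begin{cor}\label{cont}
For fixed $\delta>0$ and $0\le m-m'\le mN^{-1/3-\delta}$, we have
$X_{m',n}\le X_{m,n}+1$ w.o.p. The same holds with rows and columns exchanged.
\end{cor}

\begin{pf}
We have $S(x_1+1)\ge\Re S(x_1+1+\ii)$, and the latter is $\prec1$
by~(\ref{in}). Sum Proposition~\ref{top} over $m'\le k<m$. The elapsed time
$\kappa^2(m-m')$ is $O(N^{-\delta})$, so Freedman's inequality gives
$x_1(m)\ge x_1(m')-1/2$ w.o.p. Finally,
$X_{m',n}=x_1(m')(1+O(N^{-1/3}))$.
\qed
\end{pf}

\section{Deviations of the largest singular value}\label{dev}

The estimate~(\ref{in}) allows errors of size $N^\delta$, whereas the drift
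that we need is of order $(\log N)^{1/3}$. We first improve its precision.

\begin{prop}\label{fine}
There is an absolute constant $C_0$ with the following property. Let
$\eta,D>0$ and $a=(\eta\log N)^{1/3}$. If $\eps$ is small enough and $N$ is
large, then with probability at least $1-N^{-D}$ the following hold for all
$m-L\le k\le m$, all $x_1<y\le T^{1/4}$ and all $0<\theta\le1$:
\begin{enumerate}
\item[(i)] $x_1\ge-C_0a^2$;
\item[(ii)] $S(y)\ge-\sqrt{y_+}-4a$;
\item[(iii)] if $|S'(y)|\le1/a$, then $S(y)\le-(1-\theta)\sqrt{y_+}+C_0a/\theta$.
\end{enumerate}
\end{prop}

\begin{pf}
We claim that, with the stated probability, for every such $k$ and every
integer multiple $\rho$ of $a$ in $[a,T^{1/4}]$ there is a point $\zeta$ with
\begin{equation}\label{point}
|\zeta-(\rho+\ii a)^2|\le a^2,\qquad |S_k(\zeta)+\rho+\ii a|\le a/2 .
\end{equation}
For any $\rho\ge a$, the inequalities~(\ref{point}) imply
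\begin{equation}\label{ward}
a\rho\le\Im\zeta\le3a\rho,\qquad
\frac1{6\rho}\le\sum_i|\zeta-x_i|^{-2}\le\frac3{2\rho}.
\end{equation}

Fix $k$ and $\rho$, and let $j_0=k-L$. For $j_0\le j\le k$ put
$\rho_j=\rho+\kappa^2(k-j)/2$ and $p_j=\rho_j+\ii a$. Define
$$
\zeta_{j_0}=p_{j_0}^2,\quad \zeta_{j+1}=\zeta_j+\kappa^2S_j(\zeta_j),\quad
e_j=S_j(\zeta_j)+p_j,\quad f_j=\zeta_j-p_j^2 .
$$
Stop at the first $j$ with $|e_j|>a/2$ or $|f_j|>a^2$. We have $f_{j_0}=0$,
and $e_{j_0}\prec T^{-2}$ by~(\ref{out}). Before the stop, (\ref{ward}) holds
for $\zeta_j,\rho_j$, and Proposition~\ref{ito} applies with $c=S_j(\zeta_j)$.
It gives, w.o.p.,
$$
e_{j+1}-e_j=d_j+\kappa^2O\Big(\frac1{a\rho_j^2}+N^{-1/4}\Big),\qquad
f_{j+1}-f_j=\kappa^2e_j-\frac{\kappa^4}4,
$$
where $d_j$ has rate at most $3/(a^2\rho_j^3)$. Put $d_j=0$ from the stop on.

Up to and including the stopping index, each of $ae_l$ and $f_l$ therefore has
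the form $o(1)+\sum_{j<l}\omega_j(e_{j+1}-e_j)$. The weights are $\omega_j=a$
and $\omega_j=\kappa^2(l-1-j)$, respectively, so $0\le\omega_j\le2\rho_j$.
Since $\sum_j\kappa^2/\rho_j=O(\log T)$, the drift terms contribute
$O(a^{-1}\log T)=O(\eps a^2/\eta)$. The conditional variances in
$\sum_j\omega_jd_j$ sum to $O(a^{-2}\log T)$, and its terms are
$O(TN^{-1/4})$. By Freedman's inequality, applied to the real and imaginary
parts, this sum exceeds $a^2/4$ in absolute value with probability at most
$$
4\exp(-c\,a^6/\log T)=4N^{-c\eta^2/\eps},
$$
where $c>0$ does not depend on $\eps$. For small $\eps$ we can take the union
over $k,\rho,l$. Outside the exceptional event $|ae_l|$ and $|f_l|$ stay below
$a^2/2$. Hence no stop occurs, and $\zeta_k$ satisfies~(\ref{point}).

Let $\zeta,\zeta'$ be the points belonging to $\rho=a$ and $\rho=100a$.
By~(\ref{ward}), $\sum|\zeta-x_i|^{-2}>11\sum|\zeta'-x_i|^{-2}$. If
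$x_1<-10^5a^2$, then $|\zeta'-x_i|\le2|\zeta-x_i|$ for every $i$, a
contradiction. This proves (i).

Given $y$, choose $\rho$ between $\sqrt{y_+}+2a$ and $\sqrt{y_+}+3a$. Then
$\Re\zeta\ge\rho^2-2a^2\ge y$, and termwise comparison gives
$S(y)\ge\Re S(\zeta)\ge-\rho-a/2$. This proves (ii). By (i),
$|y-\zeta|=O(a\rho)$. Under the hypothesis of (iii), the Cauchy--Schwarz
inequality and~(\ref{ward}) give
$$
|S(y)-S(\zeta)|\le|y-\zeta|\,|S'(y)|^{1/2}\Big(\frac3{2\rho}\Big)^{1/2}
=O(\sqrt{a\rho})\le\theta\rho+O(a/\theta),
$$
and (iii) follows.
\qed
\end{pf}

\begin{thm}\label{tail}
Assume GC2, and fix $K>0$ and $0<\delta<1/3$. Let
$0\le x\le(K\log N)^{2/3}$ and $0\le m'\le m(1-N^{-1/3+\delta})$. Then w.o.p.
$$
N^{-\delta}e^{-\frac23x^{3/2}}\le\PP(X_{m,n}\ge x\mid\F_{m'})
\le N^{\delta}e^{-\frac23x^{3/2}} .
$$
The same holds for conditioning on columns. Moreover,
$X_{m,n}\ge-\delta(\log N)^{2/3}$ w.o.p.
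\end{thm}

\begin{pf}
The last statement follows from (i) with small $\eta$. For the others, let
$D>2K+2$ be arbitrary. We shall choose small $\theta$, $\eta$ and
$\eps<\delta$, in this order; then $m'\le m-L$. Let $\Gamma$ be the event that
(i)--(iii) and all the w.o.p.\ statements used below hold. We may assume
$\PP(\Gamma^c)\le N^{-D}$. By Markov's inequality,
$\PP(\Gamma^c\mid\F_{m'})\le N^{-D/2}$ outside an event of probability
$N^{-D/2}$. This is negligible compared with both bounds of the theorem.

{\it Upper bound.} Consider the barrier
$$
Y_k=\min_{y>x_1(k)}\,\big(y+aS_k(y)\big).
$$
The minimizer $y_k$ satisfies $a\sum_i(y_k-x_i)^{-2}=1$, that is,
$aS'(y_k)=-1$. Consequently
\begin{equation}\label{barrier}
y_k\ge x_1+\sqrt a,\qquad \frac a2S''(y_k)\le a^{-1/2},\qquad
a^2\sum_i(y_k-x_i)^{-4}\le1 .
\end{equation}
On $\Omega_k$ we have $y_k\le T^{1/4}$, because~(\ref{in}) gives
$$
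|S'(T^{1/4})|\le4\sum_i|\ii T^{1/4}-x_i|^{-2}=O(T^{-1/8})<1/a .
$$
Let $\Omega_k'\in\F_k$ be the part of $\Omega_k$ where (i)--(iii) hold at $k$.
There $|S(y_k)|\le\sqrt{(y_k)_+}+O(a)$, whence
\begin{equation}\label{Yy}
\sqrt{(Y_k)_+}=\sqrt{(y_k)_+}+O(a).
\end{equation}
Apply Proposition~\ref{ito} with $\zeta=y_k$ and $c=0$. On $\Gamma$ the point
$y_k$ competes in the minimum defining $Y_{k+1}$, so by~(\ref{barrier})
$$
Y_{k+1}-Y_k\le\Delta_k:=a\,d_k+\kappa^2(S_k(y_k)+a).
$$
On $\Omega_k'$, (iii), (\ref{barrier}) and~(\ref{Yy}) give
$$
\EE_k\Delta_k\le\kappa^2\big(-(1-\theta)\sqrt{(Y_k)_+}+C_1a/\theta\big),\qquad
\EE_k\Delta_k^2\le\kappa^2(2+N^{-1/5}),
$$
with an absolute constant $C_1$.

Let $\phi(t)=(1-2\theta)\int_0^{t_+}\min\{s,\sqrt s\}\,ds$. It is
non-decreasing, and its derivative is 1-Lipschitz. Put
$G_k=\phi'(Y_k)\Delta_k+\Delta_k^2/2$ on $\Omega_k'$ and $G_k=0$ elsewhere.
Then $\phi(Y_{k+1})\le\phi(Y_k)+G_k$ on $\Gamma$. As $|G_k|\le N^{-1/5}$, a
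second order expansion gives, on $\Omega_k'$,
$$
\Lambda_k:=\log\EE_ke^{G_k}\le
\kappa^2\Big[\phi'(Y_k)\big(-\theta\sqrt{(Y_k)_+}+C_1a/\theta\big)+2\Big].
$$
The bracket is at most $-1$ if $\sqrt{(Y_k)_+}\ge2C_1a/\theta^2$, and it never
exceeds $O_\theta(a^2)$. So, with $B=\exp(O_\theta(a^3))$, on $\Gamma$
$$
e^{\phi(Y_{k+1})}\le e^{G_k-\Lambda_k}\big(e^{\phi(Y_k)-\kappa^2}+\kappa^2B\big).
$$
Put $U_k=\exp\sum_{j=k}^{m-1}(G_j-\Lambda_j)$, so that $\EE_kU_k=1$. On
$\Gamma$ we have $\phi(Y_{m-L})\le T\le\kappa^2L$, and iteration gives
$$
e^{\phi(Y_m)}\le U_{m-L}+\kappa^2B\sum_{k=m-L}^{m-1}U_k .
$$
The right-hand side has conditional mean at most $1+2BT$ given $\F_{m'}$.
By~(\ref{Yy}), $y_m\ge X_{m,n}$ and Markov's inequality,
$$
\PP(X_{m,n}\ge x,\ \Gamma\mid\F_{m'})\le
O(BT)\exp\Big(-\frac23(1-2\theta)(\sqrt x-O(a))_+^3\Big).
$$
As $a^3=\eta\log N$ and $T=N^\eps$, this is at most
$N^{\delta/2}e^{-\frac23x^{3/2}}$ for suitable $\theta,\eta,\eps$.

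{\it Lower bound.} Now let $d_k$ be the steps of Proposition~\ref{top}. Put
$$
m_1=m-\Big\lceil2\kappa^{-2}\sqrt{x+(C_0+2)a^2}\Big\rceil,\quad
t_k=\kappa^2(k-m_1),\quad \beta_k=\frac{t_k}2+3a .
$$
Then $m_1\ge m-L$. Let $\QQ$ have density
$\prod_{k=m_1}^{m-1}\big(e^{\beta_kd_k}/\EE_ke^{\beta_kd_k}\big)$ with respect to
$\PP$, and put $\bar d_k=d_k-\EE_k^{\QQ}d_k$. Since
$|\beta_kd_k|\le N^{-1/5}$, the conditional $\QQ$-variance of $d_k$ is always
at most $3\kappa^2$, and $\EE_k^{\QQ}d_k=\kappa^2(2\beta_k+o(1))$ on
$\Omega_k$. For the same reason, the logarithm of the density is always at most
$$
\sum_k\beta_k\bar d_k+\sum_k\kappa^2\beta_k^2+o(1)
\le\sum_k\beta_k\bar d_k+\frac23(\sqrt x+O(a))^3 .
$$
Let $E$ be the event that all partial sums of the $\bar d_k$ lie in
$[-a^2/2,a^2/2]$ and that $\sum\beta_k\bar d_k\le(\log N)^{2/3}$. The two
martingales have variances $O((\log N)^{1/3})$ and $O(\log N)$. By Doob's
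inequality $\QQ(E\mid\F_{m'})\ge1/2$. So, for small $\eta$,
$$
\PP(E\mid\F_{m'})\ge N^{-\delta/2}e^{-\frac23x^{3/2}} .
$$

It remains to show that $X_{m,n}\ge x$ on $E\cap\Gamma$. Let
$g_k=x_1(k)-t_k^2/4$. By (i), $g_{m_1}\ge-C_0a^2$. By Proposition~\ref{top} and
(ii), $g_k$ decreases by at most $o(1)$ in any step. If $g_k<0$, the same two
facts give
$$
g_{k+1}-g_k\ge\bar d_k+\kappa^2\Big(2\beta_k-\frac{t_k}2-5a-\frac{t_k}2-o(1)\Big)
\ge\bar d_k .
$$
Summing from the last index with $g_k\ge0$, or from $m_1$ if there is none, we
get $g_m\ge-(C_0+2)a^2$. Hence $x_1(m)\ge x$.

The statement about columns follows by transposing the array.
\qed
\end{pf}

\section{Almost sure results for the noise}\label{as}

Corollary~\ref{cont} and Theorem~\ref{tail} single out $N^{-1/3}$ as the
relative change of size that gives a new chance for a large value.

\begin{defn}
The pairs with $2^j\le N<2^{j+1}$ form {\em level $j$}. Cut every interval
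$[2^k,2^{k+1})$, $k\ge j$, into $2^{\lfloor j/3\rfloor}$ equal half-open
intervals, and list these in increasing order as $I_1,I_2,\dots$. Level $j$ is a
union of rectangles $I_s\times I_t$, called its {\em cells}. If $c_j$ cells of
level $j$ meet $\SS$, put
$$
\gamma(\SS)=\limsup_{j\to\infty}\frac{\log_2\max\{c_j,1\}}j .
$$
\end{defn}

Suppose that every pair $\alpha\in\SS$ has a threshold $x_\alpha$ with
$0\le x_\alpha\le(K\log N)^{2/3}$. Call $p_\alpha=\exp(-\frac23x_\alpha^{3/2})$
its weight, and call the event $X_\alpha\ge x_\alpha$ an {\em exceedance}. Let
$\Pi_j$ be the probability of an exceedance at level $j$. Let $\Sigma_j$ be the
sum, over the cells of level $j$ that meet $\SS$, of the largest weight in the cell.

\begin{prop}\label{union}
Let $\SS$ be admissible, $\delta,D>0$, and $\nu=2^j$. For large $j$, uniformly
in the set and the thresholds when $C$ and $K$ are fixed,
$$
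1-\exp(-\nu^{-\delta}\Sigma_j)-\nu^{-D}\le\Pi_j\le\nu^\delta\Sigma_j .
$$
Further, w.o.p.\ $X_\alpha\ge-\delta(\log\nu)^{2/3}$ for all $\alpha\in\SS$ of
level $j$.
\end{prop}

\begin{pf}
Changing the thresholds by $O(1)$ changes the weights by a factor
$\nu^{o(1)}$. Also, a non-zero $\Sigma_j$ is at least $\nu^{-K}$, so additive
errors $\nu^{-D}$ are harmless in the upper bound. That bound is trivial if
some threshold is bounded by a constant.

{\it The case of GC2.} The last assertion follows from Theorem~\ref{tail} by
the union bound. Let $\tau>0$ be small compared with $\delta$. Divide each cell
into $O(\nu^{2\tau})$ rectangles of relative side lengths at most
$\nu^{-1/3-\tau}$. By two applications of Corollary~\ref{cont}, w.o.p.\ $X$ is
nowhere in such a rectangle larger than $2$ plus its value at the largest pair
of the rectangle. Theorem~\ref{tail} with $m'=0$ gives the upper bound.

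For the lower bound, select a pair of largest weight in each cell
$I_s\times I_t$ that meets $\SS$. Classify these pairs by the residues of $s$
and $t$ modulo $\lceil\nu^\tau\rceil$, and keep a class of total weight at least
$\nu^{-3\tau}\Sigma_j$. Kept pairs with different $s$ are separated in $m$ as
Theorem~\ref{tail} requires, with $\tau/2$ in place of $\delta$. Those with
different $t$ are separated in $n$. The kept pairs with a given $s$ form a
{\em strip}. Let $P_s$ be its weight and $Z_s$ its number of exceedances.

If adapted events $E_l$ have conditional probabilities $\pi_l$ given the past, then
\begin{equation}\label{adapt}
\EE\Big[e^{\sum_l\pi_l}\prod_l\mathbf 1_{E_l^c}\Big]\le1,\qquad
\EE\exp\sum_l(\mathbf 1_{E_l}-2\pi_l)\le1,
\end{equation}
by successive conditioning. Within one strip, reveal the array column by
column. Theorem~\ref{tail} shows that w.o.p.\ the conditional probability of
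each exceedance lies between $\nu^{-\tau}p_\alpha$ and $\nu^\tau p_\alpha$. If
some $P_s\ge\nu^{2\tau}$, the first inequality in~(\ref{adapt}) gives $Z_s>0$
w.o.p., and we are done. Otherwise the second one gives $Z_s\le\nu^{4\tau}$
w.o.p., for every $s$.

In that case reveal the array row by row. Let $\mathcal G_s$ be generated by
the rows up to the end of the preceding strip. For every non-empty strip and
every $D'$, Theorem~\ref{tail} and Markov's inequality give, w.o.p.,
$$
\nu^{-\tau}P_s\le\EE(Z_s\mid\mathcal G_s)
\le\nu^{4\tau}\PP(Z_s>0\mid\mathcal G_s)+\nu^{-D'} .
$$
Thus $\PP(Z_s>0\mid\mathcal G_s)\ge\nu^{-6\tau}P_s$ w.o.p. Applying
(\ref{adapt}) to the events $Z_s>0$ yields
$1-\Pi_j\le\exp(-\nu^{-9\tau}\Sigma_j)+\nu^{-D}$.

{\it The case of GC0.} The entries are now identically distributed. Let
$b=\nu^4$ and $R=b^l$, $l\ge2$. Call the pairs of level $j$ with $R\le m<bR$ the
$l$th {\em group}. Let $w_i$ be the vector of the first $2\nu$ entries of row
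$i$. For multiples $s$ of $1/b$ in $[1,b]$ put
$$
H_R(s)=R^{-1/2}\sum_{R/b<i\le sR}(w_iw_i^T-I).
$$
For a pair of the group take $s=\lfloor bm/R\rfloor/b$, let $\lambda$ be the
largest eigenvalue of the $n\times n$ corner of $H_R(s)$, and put
$\tilde X_{m,n}=n^{1/6}(\lambda/\sqrt s-2\sqrt n)$.

Apply the moment inequalities of Doob and Rosenthal entrywise. Uniformly in
$R$, the partial sums of $w_iw_i^T-I$ within a block of $R/b$ rows all have
Frobenius norm $\prec\nu\sqrt{R/b}=\sqrt R/\nu$, and
$\|H_R(s)\|\prec\nu\sqrt s$. Since $\mu_{m,n}=m+2\sqrt{mn}+n$ and
$\sigma_{m,n}=\sqrt m\,n^{-1/6}(1+O(\nu^{-3}))$, it follows that w.o.p.\
$|X_{m,n}-\tilde X_{m,n}|\le1$ on the whole group.

Yurinskii's coupling \cite[Chapter 10]{P} states that a sum of independent
centered vectors $\xi_i\in\mathbb R^d$ can be coupled within distance $3h$ to a
Gaussian vector with the same mean and covariance, except with probability
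$O(q(1+|\log q|))$, where $q=dh^{-3}\sum\EE\|\xi_i\|^3$. The process $H_R$ is
built of fewer than $b^2$ independent block sums, whose covariance does not
depend on $R$. For each of them take $d=4\nu^2$ and $h=\nu^{-10}$; then
$q=O(\nu^{32}R^{-1/2})$. Hence for every $D'$ there is a constant $l_0$ such
that, for $R\ge R_0=b^{l_0}$, the processes $H_R$ and $H_{R_0}$ can be coupled
within $6\nu^{-2}$, except with probability $\nu^{-D'}$.

The map $m\mapsto\lfloor mR_0/R\rfloor$ preserves $s$ and maps cells onto cells.
Give each image pair the least threshold of its preimages. The group $l_0$
satisfies GC2. So the proposition holds for each group $l\ge l_0$, both for $X$
and for $\tilde X$, with error $O(\nu^{-D'})$.

Only $O(\nu^C)$ groups meet $\SS$, and the processes $H_R$ with $l$ of the same
parity are independent. Split level $j$ into five parts: the pairs with $M<R_0$,
the groups with even $l\ge l_0$, those with odd $l\ge l_0$, and the transposes
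of the last two. Take $D'$ large. The upper bound and the last assertion follow
by summation. For the lower bound keep the part of largest weight. If it
consists of groups, multiply their probabilities of having no exceedance of
$x_\alpha+1$ by $\tilde X_\alpha$.
\qed
\end{pf}

By Proposition~\ref{union} and the Borel--Cantelli lemma, for any $\delta>0$:
\begin{enumerate}
\item[(A)] if $\Sigma_j\le2^{-\delta j}$ for all large $j$, there are almost
surely finitely many exceedances;
\item[(B)] if $\Sigma_j\ge2^{\delta j}$ for infinitely many $j$, there are almost
surely infinitely many.
\end{enumerate}

\begin{thm}\label{limit}
For every admissible set $\SS$, the set of limit points of
$X_{m,n}/(\log N)^{2/3}$ along $\SS$ is almost surely the interval
$\big[0,(\frac32\gamma(\SS))^{2/3}\big]$.
\end{thm}

\begin{pf}
For $\tau>0$ take $x_\alpha=(\frac32\tau\log N)^{2/3}$. Then
$\Sigma_j\asymp c_j2^{-\tau j}$, so (A) applies if $\tau>\gamma(\SS)$ and (B)
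applies if $\tau<\gamma(\SS)$. By the last assertion of
Proposition~\ref{union}, the lower limit is non-negative. Hence the upper limit
is $(\frac32\gamma(\SS))^{2/3}$. For each rational $0\le\tau<\gamma(\SS)$, keep
only $\min\{c_j,\lceil2^{\tau j}\rceil\}$ of the cells meeting $\SS$ at level
$j$. The resulting subset has $\gamma=\tau$, so $(\frac32\tau)^{2/3}$ is almost
surely a limit point. The set of limit points is closed.
\qed
\end{pf}

Along a ray $m=\lceil cn\rceil$ we have $\gamma=1/3$, and the upper limit is
$2^{-2/3}$, as for real Wigner matrices~\cite{BCEHK}. On the region $M\le N^C$,
$C>1$, we have $\gamma=2/3$, and the upper limit is 1. The next statement
shows that, for regions $M\le F(N)$, GC0 is exactly what a finite upper limit
requires.

\begin{cor}
Let the entries be identically distributed, and let $F$ be non-decreasing with
$F(N)\ge2N$. Put $f=\limsup_{N\to\infty}\log\log F(N)/\log N\in[0,\infty]$.
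On the region $M\le F(N)$, almost surely
$$
\limsup_{N\to\infty}\frac{X_{m,n}}{(\log N)^{2/3}}=\Big(1+\frac32f\Big)^{2/3}.
$$
\end{cor}

\begin{pf}
Up to constant factors, $c_j2^{-2j/3}$ lies between $\log(F(2^j)/2^j)$ and
$\log F(2^{j+1})$. So $\gamma=\frac23+f$ if $f$ is finite. If $f=\infty$, apply
this to $\min\{F(N),\exp(N^C)\}$ and let $C\to\infty$.
\qed
\end{pf}

The law of the iterated logarithm follows in the same way. Its constant is
attained near every curve of sizes that GC0 permits.

\begin{thm}\label{lil}
Let the entries be identically distributed, and let $C>0$. On the region
$\log M\le N^C$, almost surely
$$
\limsup_{N\to\infty}
\frac{s_1^2(\W_{m\times n})-(\sqrt m+\sqrt n)^2}
{\sigma_{m,n}\,(\log N+\frac32\log\log M)^{2/3}}=1 .
$$
The same holds on the band $\bigcup_k[2^k,2^{k+1})\times[n_k,2n_k)$, whenever
$k^c\le n_k\le2^k$ for some $c>0$ and all large $k$.
\end{thm}

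\begin{pf}
Take $x_\alpha^{3/2}=\tau(\log N+\frac32\log\log M)$, which is $O(\log N)$ by
GC0. The weights are $(N^{2/3}\log M)^{-\tau}$. Level $j$ has $O(2^{2j/3})$
cells with $2^k\le M<2^{k+1}$. So for $\tau>1$
$$
\Sigma_j=O\Big(2^{2j(1-\tau)/3}\sum_kk^{-\tau}\Big),
$$
and (A) applies. Let $0<\tau<1$ and $\delta=2(1-\tau)/3$. The $k$th rectangle of
a band meets $\gtrsim n_k^{2/3}$ cells, and there $N\asymp n_k$ and
$\log M\asymp k$. Hence
$\sum_j2^{-\delta j}\Sigma_j\gtrsim\sum_kk^{-\tau}=\infty$. Therefore
$\Sigma_j\ge2^{\delta j/2}$ infinitely often, and (B) applies. Every band
satisfies GC0, and every region $\log M\le N^C$ contains all but finitely many
pairs of the band with $n_k=2^k$.
\qed
\end{pf}

\section{Recognizing the rank of the pattern}\label{rank}

Fix a pattern matrix of rank $r$. Let $\BB_{m\times n}$ be obtained from it by
replacing each entry with a constant block. Assume the condition GC1
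of~\cite{BFK}: each row class and each column class takes up at least a fixed
positive proportion of the rows or columns. It is proved in~\cite{BFK} that the
$r$ non-zero singular values of $\BB_{m\times n}$ are then $\asymp\sqrt{mn}$.
Put $\A_{m\times n}=\BB_{m\times n}+\W_{m\times n}$.

\begin{prop}\label{stick}
Under GC1 and GC2,
$$
0\le s_1^2(\W_{m\times n})-s_{r+1}^2(\A_{m\times n})\prec\sigma_{m,n}N^{-1/3}.
$$
\end{prop}

\begin{pf}
The first inequality is Weyl's. For the second, assume $m\ge n$ and drop the
subscripts. Let $\BB=UDV^T$, where $U,V$ have $r$ orthonormal columns and $D$ is
diagonal. Let $u,v$ be the leading singular vectors of $\W$, and put
$\lambda=s_1^2(\W)$, $G=\lambda I-\W^T\W$ and $q=V^Tv$. Then $Gv=0$.
Lemma~\ref{local} and moment bounds for sums of independent variables give
$$
\|q\|\prec n^{-1/2},\quad \|U^Tu\|\prec m^{-1/2},\quad
\|U^T\W V\|\prec1,\quad \|V^TGV\|\prec\sqrt{mn}.
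$$
Let $v'$ be the unit vector in the direction of $v-Vq$. Then $V^Tv'=0$ and
$\A v'=\W v'$, and the above bounds yield
$$
\lambda-\|\A v'\|^2=v'^TGv'\prec\sqrt{m/n},\quad
\|U^T\W v'\|\prec1,\quad \|V^TGv'\|\prec\sqrt m .
$$
Compress $\A^T\A$ to the span of $v'$ and the columns of $V$. The block
$V^T\A^T\A V$ has eigenvalues $\gtrsim mn$ w.o.p., while $\lambda=O(m)$. The
off-diagonal block $DU^T\W v'-V^TGv'$ has norm $\prec\sqrt{mn}$. By the Schur
complement, the least eigenvalue of the compression falls below $\|\A v'\|^2$
by an amount $\prec1$. By the minimax principle it is at most $s_{r+1}^2(\A)$.
Finally, $\sqrt{m/n}\asymp\sigma_{m,n}N^{-1/3}$.
\qed
\end{pf}

\begin{thm}
Assume GC1, and let $\SS$ satisfy GC2. Put
$\tau_0=(\frac32\gamma(\SS))^{2/3}$. The limit points of
$$
\frac{s_{r+1}^2(\A_{m\times n})-\mu_{m,n}}{\sigma_{m,n}(\log N)^{2/3}}
$$
along $\SS$ almost surely form the interval $[0,\tau_0]$. Let $\hat r$ be the
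number of singular values of $\A_{m\times n}$ whose square exceeds
$\mu_{m,n}+\tau\sigma_{m,n}(\log N)^{2/3}$. If $\tau>\tau_0$, then almost surely
$\hat r=r$ for all but finitely many pairs of $\SS$. If $\tau<\tau_0$, then
almost surely $\hat r>r$ for infinitely many of them.
\end{thm}

\begin{pf}
Under GC2 the exceptional probabilities in Proposition~\ref{stick} are summable
over $\SS$, so the first statement follows from Theorem~\ref{limit}. The rest
follows from it, since $s_r(\A_{m\times n})\gtrsim\sqrt{mn}$ w.o.p.\ by Weyl's
inequality.
\qed
\end{pf}

Every set satisfying GC2 has $\gamma\le2/3$. Thus, for a noise of unit variance,
any $\tau>1$ eventually gives the correct rank, however genes and conditions are
added within GC1 and GC2. No $\tau<1$ has this property.

\begin{thebibliography}{99}
\bibitem{AH} A. Adhikari, J. Huang, Dyson Brownian motion for general $\beta$ and
potential at the edge, Probab. Theory Related Fields 178 (2020).
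\bibitem{BCEHK} Z. Bao, G. Cipolloni, L. Erd\H os, J. Henheik, O. Kolupaiev, Law of
fractional logarithm for random matrices, arXiv preprint (2025).
\bibitem{BBBK1} J. Baslingker, R. Basu, S. Bhattacharjee, M. Krishnapur, Optimal tail
estimates in $\beta$-ensembles and applications to last passage percolation,
arXiv preprint (2024).
\bibitem{BBBK2} J. Baslingker, R. Basu, S. Bhattacharjee, M. Krishnapur, The
Paquette--Zeitouni law of fractional logarithms for the GUE minor process,
arXiv preprint (2024).
\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers,
SIAM J. Comput. 41 (2012).
\bibitem{BEKYY} A. Bloemendal, L. Erd\H os, A. Knowles, H.-T. Yau, J. Yin, Isotropic
local laws for sample covariance and generalized Wigner matrices, Electron. J.
Probab. 19 (2014), no. 33.
\bibitem{BFK} M. Bolla, K. Friedl, A. Kr\'amli, Singular value decomposition of large
random matrices (for two-way classification of microarrays), arXiv:0805.3476.
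\bibitem{CT} D. Chafa\"\i, K. Tikhomirov, On the convergence of the extremal
eigenvalues of empirical covariance matrices with dependence, Probab. Theory
Related Fields 170 (2018).
\bibitem{EX} L. Erd\H os, Y. Xu, Small deviation estimates for the largest eigenvalue
of Wigner matrices, Bernoulli 29 (2023).
\bibitem{FS} O. N. Feldheim, S. Sodin, A universality result for the smallest
eigenvalues of certain sample covariance matrices, Geom. Funct. Anal. 20 (2010).
\bibitem{F} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).
\bibitem{J} I. M. Johnstone, On the distribution of the largest eigenvalue in
principal components analysis, Ann. Statist. 29 (2001).
\bibitem{LR} M. Ledoux, B. Rider, Small deviations for beta ensembles, Electron. J.
Probab. 15 (2010).
\bibitem{PZ} E. Paquette, O. Zeitouni, Extremal eigenvalue correlations in the GUE
minor process and a law of fractional logarithm, Ann. Probab. 45 (2017).
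\bibitem{P} D. Pollard, A User's Guide to Measure Theoretic Probability, Cambridge
University Press, 2002.
\bibitem{S} S. Sodin, A limit theorem at the spectral edge for corners of
time-dependent Wigner matrices, Int. Math. Res. Not. (2015).
\bibitem{SW} P. von Soosten, S. Warzel, Random characteristics for Wigner matrices,
Electron. Commun. Probab. 24 (2019).
\bibitem{YBK} Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah, On the limit of the largest
eigenvalue of the large dimensional sample covariance matrix, Probab. Theory
Related Fields 78 (1988).
\end{thebibliography}
\end{document}
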